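# Online EV Charging That Is Competitive in Every Slot: The Value of Day-Ahead Reservations

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator that knew all of its electric vehicle (EV) charging jobs in advance could draw one ideal load profile that minimizes the peak, the quadratic losses and every other symmetric convex cost at once. We show that an online algorithm can stay below a constant multiple of this profile in every time slot, and we determine the best constant. We use the reservation model of Zhao, Lin and Chen: deadlines are arbitrary, vehicles have no individual rate limits, and in each arrival slot at least a fraction $p$ of the demand due by any deadline is reserved. If the reservations are known at the start of the horizon, a deterministic algorithm meets all deadlines and never exceeds $e^{1-p}$ times the ideal load. It does not need to know $p$. No smaller factor works for all horizons, even with randomization and known $p$. If a known fraction $p$ is reserved for each arrival–deadline pair separately, the best horizon-independent factor is $e\,p^{p/(1-p)}$. Without reservations, the best factor for each finite horizon equals the optimal competitive ratio for the peak alone. We also treat finite lead times with bounded stays, and rate-limited fleets with a common departure time.**

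## I. INTRODUCTION

Parked EVs usually have more time than they need to charge, and an aggregator can use this slack to flatten its load. The benefit is measured in many ways. The tariff may charge for the highest slot or for the average of several high slots. Line losses grow with the square of the load. The utility cares most about the hour of the system-wide peak, which the aggregator may not know.

With full knowledge of the future, there is a single flattest feasible profile, and it minimizes every symmetric convex cost [2], [3]. We call it the *ideal profile*. Online guarantees, in contrast, usually bound a maximum or a sum over time. For the peak, the optimal competitive ratio is $e$ [4], and a linear program gives its value for a finite horizon [5]. Sums of powers of the load are treated in [4], [6].

The closest work is that of Zhao, Lin and Chen [1], who asked how much reservations help. Their Estimated Peak Scaling (EPS) algorithm draws a multiple of the offline peak of the known jobs. The multiplier is computed numerically from the reservation parameters, and it gives the optimal ratio for the peak. This approach was later extended to richer forecasts [7] and to storage [8]. However, EPS can be arbitrarily far from the ideal profile outside the peak slot, even when every job is reserved.

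We therefore ask whether an online algorithm can stay below a constant multiple of the ideal profile *in every slot*, and how the best constant depends on reservations. We call this constant the *slot ratio*. For arbitrary deadlines and no individual rate limits, we prove the following.

1. Under the reservation condition of [1], with all reservations known at the start, the best horizon-independent slot ratio is exactly $e^{1-p}$. One algorithm attains it for all $p$ simultaneously (Theorems 4 and 5).
2. If such reservations cover a known fraction $p$ of every arrival–deadline pair, the best horizon-independent slot ratio is exactly $e\,p^{p/(1-p)}$ (Theorem 9).
3. Without reservations, the optimal slot ratio equals the optimal peak ratio for every horizon. Thus all slots can be controlled for the price of controlling the highest one (Theorem 9).
4. If reservations are made $L$ slots ahead and stays last at most $D$ slots, the upper bound in item 1 holds with an extra factor $(L+D)/(L+1)$, whatever the horizon (Theorem 10).

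Items 2 and 3 also hold with arbitrary rate limits when all flexible jobs leave at the end of the horizon.

The main tool is an entropy inequality (Lemma 8). Consider the jobs that must be served within a given period. The relative entropy between their ideal profile and the sequence of online estimates is at most the demand that was unknown when the period began.

Several ingredients come from earlier work. Scaling an offline estimate, and proving optimality by truncating the input, are the methods of [1], [5]. Our lower bounds adapt the harmonic arrival pattern of [4]. Charging each new job at the current marginal cost is familiar from online primal–dual analysis [9]. The qOA algorithm [6] also scales the current rate of an optimal plan, but it plans only the remaining work. Coordinate-wise and majorization guarantees have been studied in fair routing and load balancing [10], [11]. We know of no published slot-by-slot guarantee for the present problem.

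Section II gives the model, and Section III reviews the ideal profile and the limitation of EPS. Section IV proves the main result. Section V gives the extensions and consequences, and Section VI contains the deferred proofs.

## II. SYSTEM MODEL

There are $T$ slots. Job $k$ has a demand $w_k>0$ that must be delivered within its window $I_k=\{s_k,\dots,d_k\}$. It becomes known at time $v_k\le s_k$. A *walk-in* job has $v_k=s_k$, and a *reserved* job has $v_k\le s_k-L$.

For a finite input $J$, let $J(t)=\{k\in J:v_k\le t\}$. This set includes jobs that have already been served, with their original demands and windows. Reservations are *day-ahead* if all reserved jobs belong to $J(1)$, as happens when $L\ge T-1$.

Job $k$ may receive at most $u_k$ per slot, where $u_k|I_k|\ge w_k$. The choice $u_k=w_k$ means that there is no rate limit. We consider two classes of inputs.

- *Basic inputs* have arbitrary windows and no rate limits. This is the model of [1].
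- *Depot inputs* have arbitrary rate limits, but every job has either deadline $T$ or a one-slot window.

Let $R_{i,j}$ and $A_{i,j}$ be the reserved and walk-in demand that arrives in slot $i$ with deadline at most $j$. An input is *$p$-reserved* if

$$R_{i,j}\ge p\,(R_{i,j}+A_{i,j})\quad\text{for all } i\le j. \tag{1}$$

This is condition (5) of [1]. The *type* of job $k$ is $(s_k,d_k,w_k/u_k)$, which in a basic input is just its window. An input is *evenly $p$-reserved* if at least a fraction $p$ of the demand of every type is reserved. The simulations of [1] use this stronger condition.

A *feasible profile* of a job set $K$ is the vector of per-slot loads of a schedule that completes $K$. The *ideal profile* $\rho(K)$ is the unique feasible profile with the least sum of squares.

An online algorithm decides the charging in slot $t$ from $J(t)$ alone, and it must meet all deadlines. Let $E_t$ be the energy it delivers in slot $t$. It has *slot ratio* at most $\eta$ on a class of inputs if

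$$E_t\le \eta\,\rho_t(J)\quad\text{for every slot } t \text{ and every input } J \text{ in the class}. \tag{2}$$

A randomized algorithm must always meet the deadlines, and $E_t$ in (2) is replaced by its expectation.

The central online quantity is the *estimate*

$$\hat\rho_t=\rho_t(J(t)). \tag{3}$$

It would be the ideal load of the current slot if no further job were revealed.

## III. MOTIVATION FOR A SLOT-BY-SLOT GUARANTEE

### A. Review of the Ideal Profile

In this subsection, windows may be arbitrary sets of slots. For a vector $y$ and a set $S$ of slots, write $y[S]=\sum_{t\in S}y_t$. The energy *forced* into $S$ is

$$g_K(S)=\sum_{k\in K}g_k(S),\qquad g_k(S)=\big(w_k-u_k|I_k\setminus S|\big)^+ .$$

Every feasible profile $y$ satisfies $y[S]\ge g_K(S)$.

The *restriction* $K|S$ replaces job $k$ by a job with window $I_k\cap S$, demand $g_k(S)$ and the same rate limit. Jobs with zero demand are dropped. Without rate limits, $K|S$ consists of the jobs whose windows lie in $S$, and $g_K(S)$ is their total demand.

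The following facts are standard in the theory of lexicographically optimal bases [12]; see [13] for the charging setting.

**Lemma 1.** *Let $\rho=\rho(K)$, and let $N$ be the union of the windows of $K$.*

*(a) $\rho$ is positive on $N$. For $\lambda\ge0$, the set $S=\{t:\rho_t>\lambda\}$ satisfies $\rho[S]=g_K(S)$.*

*(b) For every feasible profile $y$ and every nondecreasing function $\varphi$ on $(0,\infty)$,*
$$\sum_{t\in N}\rho_t\varphi(\rho_t)\le\sum_{t\in N}y_t\varphi(\rho_t).$$

*(c) If $g_K-g_{K'}$ is nondecreasing under inclusion, then $\rho(K')\le\rho(K)$ in every slot. This applies when $K'\subseteq K$ and when $K'=K|S$.*

*(d) Suppose there are no rate limits, and let $Z$ be a set of slots. If the jobs whose windows are not contained in $Z$ can be scheduled outside $Z$ with peak at most $\lambda$, then $\rho_t\le\lambda$ for all $t\notin Z$.*

*Proof:* See Section VI-A. ■

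Part (c) gives $\hat\rho_t\le\rho_t(J)$. Taking $\varphi$ in (b) to be a subgradient of a convex function $\psi$ gives $\sum_t\psi(\rho_t)\le\sum_t\psi(y_t)$. Hence every feasible profile majorizes $\rho$, and $\rho$ minimizes every symmetric convex cost [14].

### B. Scaling the Peak Is Not Enough

In each slot, EPS delivers as much energy as it can, up to $\eta^*\ge1$ times the offline peak of $J(t)$.

**Lemma 2.** *For $T=n^2+1$, there is a fully reserved basic input on which EPS has slot ratio at least $n$ and quadratic cost at least $n/2$ times the optimum.*

*Proof:* One job needs 1 unit in slot 1. Another needs $n$ units in slots $2,\dots,T$. The ideal profile is $(1,1/n,\dots,1/n)$, and its sum of squares is 2. EPS delivers at least 1 in slot 2. It serves the second job at rate at least 1, except possibly in its last slot of service. Its sum of squares is therefore at least $1+(n-1)$. ■

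## IV. OPTIMAL SLOT-BY-SLOT ONLINE EV CHARGING

### A. Lower Bound on the Slot Ratio

We first adapt the truncation argument of [1, Lemma 3].

**Lemma 3.** *If an online algorithm satisfies (2) on the inputs $J(1),\dots,J(T)$, then $\sum_{k\in J}w_k\le\eta\sum_t\hat\rho_t$.*

*Proof:* Up to slot $t$, the algorithm cannot distinguish $J$ from $J(t)$. Its expected load in slot $t$ on input $J$ is thus at most $\eta\hat\rho_t$. These loads must add up to the total demand. ■

In the constructions below, the *position* of slot $t$ is $T+1-t$. We write $H_m=\sum_{k=1}^m1/k$.

**Theorem 4.** *Let $0<p<1$, $f=pe^{1-p}$ and $m=\lfloor fT\rfloor\ge1$. On basic $p$-reserved inputs with day-ahead reservations, every online algorithm, deterministic or randomized, has slot ratio at least*

$$\frac{H_m}{e^{p-1}H_m+2+1/f}.$$

*Consequently, for each $p\in[0,1]$, no slot ratio below $e^{1-p}$ is achievable on these inputs for all $T$.*

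*Proof:* Put $z=e^{p-1}$, so that $f=p/z\le1$. The positions $n_k=\lceil k/f\rceil$, $k=1,\dots,m$, are distinct and at most $T$. Two jobs arrive at position $n_k$:

- a reserved job with demand $p/k$ and a one-slot window;
- a walk-in job with demand $(1-p)/k$ and deadline $T$.

This input and all its truncations $J(t)$ satisfy (1). The total demand is $H_m$.

Let $k\ge2$, and let slot $t$ have position in $(n_{k-1},n_k]$. We claim that $\hat\rho_t\le\lambda:=p/(k-1)$. Let $Z$ consist of the slots at positions $n_1,\dots,n_{k-1}$, so $t\notin Z$. The jobs of $J(t)$ whose windows are not contained in $Z$ are the two jobs of each index $i\ge k$.

The reserved ones fit in their own slots, because $p/i\le\lambda$. The walk-in windows are nested. Hence all these jobs fit outside $Z$ with peak at most $\lambda$, provided that

$$\sum_{i=k}^{l}\frac1i\le\lambda\,\big(n_l-(k-1)\big)\quad\text{for } k\le l\le m .$$

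Put $v=l/(k-1)$. The left side is at most $\ln v$, and the right side is at least $zv-p$. The inequality $\ln(zv)\le zv-1$ says exactly that $\ln v\le zv-p$. The claim now follows from Lemma 1(d).

Serving every job on arrival gives peak at most 1, so $\hat\rho_t\le1$ at positions up to $n_1$. At positions above $n_m$, the estimate is zero. Write $n_k=k/f+\delta_k$ with $0\le\delta_k<1$. Summation by parts gives $\sum_{k=2}^m(\delta_k-\delta_{k-1})/(k-1)\le1$. Therefore

$$\sum_t\hat\rho_t\le n_1+\sum_{k=2}^m\frac{p\,(n_k-n_{k-1})}{k-1}\le zH_m+2+\frac1f .$$

Lemma 3 gives the stated bound, which tends to $e^{1-p}$ as $T\to\infty$. Every $p$-reserved input is also $0$-reserved, so letting $p\downarrow0$ covers $p=0$. For $p=1$, the slot ratio is at least 1 because all feasible profiles have the same total. ■

### B. An Optimal Online Algorithm

For each job $k$, define the walk-in share

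$$q_k=\frac{A_{s_k,d_k}}{A_{s_k,d_k}+R_{s_k,d_k}} .$$

This number is known when the job arrives.

**Algorithm 1: Ideal Profile Scaling (IPS).** In slot $t$:

1. Compute the ideal profile of $J(t)$ by the offline algorithm of [2], and read off $\hat\rho_t$.
2. Set $\theta_t=\max\{q_k:t\in I_k\}$, or $\theta_t=0$ if no window contains $t$.
3. Set the budget $c_t=e^{\theta_t}\hat\rho_t$. Charge the waiting jobs in order of earliest deadline until they are complete or the budget is spent.

**Theorem 5.** *On every basic input with day-ahead reservations, IPS meets all deadlines and satisfies $E_t\le e^{\theta_t}\rho_t(J)$ in every slot. In particular, its slot ratio on such inputs is at most $e$, and it is at most $e^{1-p}$ on those that are $p$-reserved.*

The load bound follows from $\hat\rho_t\le\rho_t(J)$, and (1) gives $\theta_t\le1-p$. It remains to prove feasibility.

Call a budget vector $c$ *sufficient* if $c[S]\ge g_J(S)$ for every set $S$ of slots. For basic inputs it is enough to check intervals, since $g_J(S)$ is the sum of its values on the maximal intervals of $S$.

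**Lemma 6.** *Let a sufficient budget be revealed slot by slot. On basic inputs, earliest-deadline-first charging meets all deadlines within the budget. On depot inputs, another online rule does so.*

*Proof:* The first statement is the earliest-deadline criterion proved in [1, Lemma 6]. For the second, see Section VI-B. ■

The next two lemmas allow rate limits. The first bounds the growth of a convex potential as jobs are added.

**Lemma 7.** *Let $K_0\subset K_1\subset\dots\subset K_n$ be job sets, where $K_i$ adds job $i$ to $K_{i-1}$. Suppose that $a_t\ge\rho_t(K_i)$ whenever $t$ lies in the window of job $i$. Let $\omega$ be any feasible profile of the jobs $1,\dots,n$. Let $\psi$ be convex on $[0,\infty)$, with subgradient $\psi'$ on $(0,\infty)$, and put $\Psi(y)=\sum_t\psi(y_t)$. Then*

$$\Psi(\rho(K_n))-\Psi(\rho(K_0))\le\sum_{t:\,\omega_t>0}\omega_t\,\psi'(a_t).$$

*Proof:* Write $\rho^i=\rho(K_i)$ and $\omega=\sum_ix^i$, where $x^i$ is the charging vector of job $i$. With sums over the union of the windows of $K_i$,

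$$\Psi(\rho^i)-\Psi(\rho^{i-1})\le\sum_t(\rho^i_t-\rho^{i-1}_t)\,\psi'(\rho^i_t)\le\sum_t x^i_t\,\psi'(\rho^i_t).$$

The first step is convexity. The second is Lemma 1(b), because $\rho^{i-1}+x^i$ is a feasible profile of $K_i$. Wherever $x^i_t>0$, we have $0<\rho^i_t\le a_t$, and so $\psi'(\rho^i_t)\le\psi'(a_t)$. Summing over $i$ completes the proof. ■

For a nonempty set $S$, let

$$U(S)=\sum_{k\notin J(\min S)}g_k(S)$$

be the forced energy that is still unknown when $S$ begins. Sums involving $\ln\rho_t$ below run over the slots with $\rho_t>0$.

**Lemma 8 (entropy inequality).** *For any input $J$ and any nonempty set $S$, the profile $\rho=\rho(J|S)$ satisfies*

$$\sum_t\rho_t\ln\frac{\rho_t}{\hat\rho_t}\le U(S).$$

*Proof:* Let $K_0$ consist of the jobs of $J|S$ that are known at time $\min S$. Add the other jobs of $J|S$ in order of their original arrival times. If $t$ lies in the window of job $i$, then $K_i\subseteq J(t)|S$. Likewise, $K_0\subseteq J(t)|S$ for all $t\in S$. By Lemma 1(c), $\rho_t(K_i)\le\hat\rho_t$ in the first case and $\rho_t(K_0)\le\hat\rho_t$ in the second. With Lemma 1(a), this also shows that $\hat\rho_t>0$ whenever $\rho_t>0$.

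Take a schedule with profile $\rho$, and write $\rho=\sigma+\omega$, where $\sigma$ is the load of $K_0$. Let $b=\rho(K_0)$. The totals of $\rho$ and $b$ differ by $U(S)$. Lemma 7 with $\psi(y)=y\ln y-y$ therefore gives

$$\sum_t\rho_t\ln\rho_t-\sum_tb_t\ln b_t-U(S)\le\sum_t\omega_t\ln\hat\rho_t .$$

Since $\sigma$ is a feasible profile of $K_0$, Lemma 1(b) gives

$$\sum_tb_t\ln b_t\le\sum_t\sigma_t\ln b_t\le\sum_t\sigma_t\ln\hat\rho_t,$$

where terms with a zero coefficient are omitted. Adding the two displays proves the lemma. ■

*Proof of Theorem 5:* Fix a nonempty $S$, and let $\rho=\rho(J|S)$. When $\rho_t>0$, the inequality $e^x\ge1+x$ gives

$$e^{\theta_t}\hat\rho_t\ge\rho_t\Big(1+\theta_t-\ln\frac{\rho_t}{\hat\rho_t}\Big).$$

Summing, we obtain for any real numbers $\theta_t$ that

$$\sum_{t\in S}e^{\theta_t}\hat\rho_t\ \ge\ g_J(S)+\sum_t\rho_t\theta_t-\sum_t\rho_t\ln\frac{\rho_t}{\hat\rho_t}. \tag{4}$$

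By Lemmas 6 and 8, it suffices to show that $\sum_t\rho_t\theta_t\ge U(S)$.

Group the jobs of $J|S$ by arrival slot. In one group, let $k$ be a job with the latest deadline. The group consists of exactly those jobs of $J$ that arrive at $s_k$ and are due by $d_k$. Its walk-in demand is therefore $q_k$ times its total demand. All of its energy is delivered within $I_k$, where $\theta_t\ge q_k$.

Each group thus contributes at least its walk-in demand to $\sum_t\rho_t\theta_t$. Because reservations are day-ahead, only walk-in jobs count toward $U(S)$. ■

## V. EXTENSIONS AND DISCUSSION

### A. Other Forms of Knowledge, and Rate Limits

Define

$$\gamma_T=\sup_{w\ge0,\ w\ne0}\ \frac{\sum_{x=1}^Tw_x}{\sum_{x=1}^T\ \max_{x\le y\le T}\ \frac1y\sum_{i=x}^yw_i}. \tag{5}$$

This is problem (9) of [1] for $L=0$, with time reversed. Padding with zeros shows that it is nondecreasing in $T$. By [1], it is therefore the optimal peak ratio without reservations. That paper reports $\gamma_{144}\approx2.39$.

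**Theorem 9.** *Consider either basic inputs or depot inputs. In each case below, the budget $c_t=\eta\hat\rho_t$ and the rule of Lemma 6 meet all deadlines with slot ratio at most $\eta$.*

1. *$U(S)\le(1-p)\,g_J(S)$ for all nonempty $S$, and $\eta=e^{1-p}$. For basic inputs, the condition is needed only on intervals.*
2. *The input is evenly $p$-reserved with day-ahead reservations, $0<p<1$, and $\eta=e\,p^{p/(1-p)}$.*
3. *There are no reservations, and $\eta=\gamma_T$.*

*For both input classes, and even with randomization, the constants in cases 1 and 2 are the smallest that work for all $T$. The constant in case 3 is optimal for each $T$.*

*Proof:* See Sections VI-C and VI-D. ■

**Remark 1.** Case 1 places no condition on individual arrival slots or lead times. Case 2 also covers forecast errors: if the demand of each type is known in advance to lie in an interval $[\ell,\ell/p]$, we may regard the amount $\ell$ as reserved.

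**Remark 2.** The proof shows that these budgets are sufficient even with arbitrary deadlines and rate limits together. In that setting, however, a feasible profile cannot always be followed online [13]. We claim no online guarantee for it.

### B. Shorter Lead Times

**Theorem 10.** *Consider basic inputs in which reservations are made at least $L$ slots ahead and windows have at most $D$ slots. If the budget of IPS is multiplied by $(L+D)/(L+1)$, all deadlines are met. For every $T$, the resulting slot ratio on $p$-reserved inputs is at most*

$$\frac{L+D}{L+1}\,e^{1-p}.$$

*Proof:* For each integer $b$, let $J^b$ be the set of jobs arriving in $[b,b+L]$. Their windows lie in $B_b=[b,b+L+D-1]$, and their reservations are all known by time $b$.

Apply the proof of Theorem 5 to $J^b$, treating its reservations as day-ahead. On $B_b$, its estimates are at most $\hat\rho_t$ by Lemma 1(c). Its exponents are at most $\theta_t$, since the shares $q_k$ are unchanged. Hence

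$$g_{J^b}(S)=g_{J^b}(S\cap B_b)\le\sum_{t\in S\cap B_b}e^{\theta_t}\hat\rho_t .$$

Each job belongs to $L+1$ of the sets $J^b$, and each slot belongs to $L+D$ of the sets $B_b$. Summing over $b$ shows that the enlarged budget is sufficient, so Lemma 6 applies. ■

Theorem 4, applied to the last $D$ slots, gives a matching limit. The optimal slot ratio tends to $e^{1-p}$ when $D\to\infty$ and $L/D\to\infty$, uniformly over $T\ge D$.

### C. Impact of Reservations on Cost

The optimal horizon-independent slot ratios with day-ahead reservations are as follows.

| $p$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| $p$-reserved | 2.72 | 2.23 | 1.82 | 1.49 | 1.22 | 1 |
| evenly $p$-reserved | 2.72 | 1.82 | 1.48 | 1.26 | 1.11 | 1 |

For larger $p$, the second row is close to what is possible for the peak alone. Let one unit of demand with deadline $T$ arrive in every slot, with a fraction $p$ reserved. The offline peak of $J(t)$ is then $p+(1-p)t/T$. By the argument of Lemma 3, the peak ratio is at least $2/(1+p+(1-p)/T)$. For $p=0.6$ and $T=144$, this exceeds 1.247, while our algorithm guarantees 1.264 in every slot.

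A slot ratio $\eta$ has three immediate consequences.

- For every nondecreasing symmetric convex cost $F$, we have $F(E/\eta)\le F(\rho(J))$, and the right side is the offline optimum. One schedule is thus $\eta$-competitive for the peak and for the sum of the $k$ highest loads, for every $k$. It is also $\eta^\alpha$-competitive for $\sum_tE_t^\alpha$, for every $\alpha\ge1$.
- For any other nondecreasing cost, such as a charge at the system-wide peak, $F(E)\le F(\eta\rho(J))$. Here the benchmark is the ideal profile, which need not be optimal for $F$.
- If several aggregators each achieve slot ratio $\eta$, the combined load of any group is at most $\eta$ times the sum of their ideal loads in every slot. They do not need to communicate.

## VI. PROOFS

### A. Proof of Lemma 1

(a) Fix a schedule with profile $\rho$. Suppose that job $k$ receives energy in slot $t$ and is below its rate limit in a slot $t'\in I_k$. Then $\rho_t\le\rho_{t'}$, since otherwise a small transfer would reduce the sum of squares. In particular, no slot of $I_k$ has zero load.

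If job $k$ receives energy in $S=\{t:\rho_t>\lambda\}$, it must be at its limit throughout $I_k\setminus S$. It then receives exactly $g_k(S)$ in $S$. If it receives nothing in $S$, then $g_k(S)=0$. Summing over jobs gives $\rho[S]=g_K(S)$.

(b) On $N$, the function $t\mapsto\varphi(\rho_t)$ is a constant plus a nonnegative combination of indicators of sets $S=\{t:\rho_t>\lambda\}$. Each such set has $\rho[S]=g_K(S)\le y[S]$. Also $\rho[N]=y[N]$. The inequality follows.

(c) Each $g_k(S)$ is a nondecreasing convex function of $|S\cap I_k|$. Hence $g_K$ is nondecreasing and supermodular:

$$g_K(X)-g_K(X\cap Y)\le g_K(X\cup Y)-g_K(Y).$$

Let $\rho'=\rho(K')$, and suppose that $\rho'_t>\rho_t=:\lambda$ for some $t$. Put $X=\{s:\rho'_s>\lambda\}$ and $Y=\{s:\rho_s>\lambda\}$, so that $t\in X\setminus Y$. Using (a), the hypothesis and supermodularity,

$$\begin{aligned}\lambda|X\setminus Y|<\rho'[X\setminus Y]&\le g_{K'}(X)-g_{K'}(X\cap Y)\\&\le g_K(X)-g_K(X\cap Y)\\&\le g_K(X\cup Y)-g_K(Y)\\&\le\rho[X\setminus Y]\le\lambda|X\setminus Y|,\end{aligned}$$

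which is a contradiction.

The hypothesis clearly holds for $K'\subseteq K$. For a restriction, $g_{K|S}(X)=g_K(X\cap S)$. If $X\subseteq Y$, then

$$g_K(Y\cap S)-g_K(X\cap S)\le g_K(X\cup(Y\cap S))-g_K(X)\le g_K(Y)-g_K(X),$$

as required.

(d) Let $S=\{t:\rho_t>\lambda\}$. A job whose window lies in $S$ either has its window in $S\cap Z$, or is served within $S\setminus Z$ by the assumed schedule. Thus

$$\rho[S]=g_K(S)\le g_K(S\cap Z)+\lambda|S\setminus Z|\le\rho[S\cap Z]+\lambda|S\setminus Z| .$$

This forces $S\setminus Z=\emptyset$. ■

### B. Proof of Lemma 6 for Depot Inputs

The rule is a fractional form of least-laxity-first, whose optimality for a common deadline on identical machines is shown in [15].

Serve the one-slot jobs first. Their forced energy is additive over slots, so the remaining budget, again denoted by $c$, is sufficient for the other jobs.

In slot $t$, let $u_k\tau_k$ be the remaining demand of each job that has arrived. Charge it so that $\tau_k$ becomes

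$$\tau_k'=\max\{\tau_k-1,\ \min\{\tau_k,h\}\},$$

where $h\ge0$ is the smallest value that respects the budget. If $h>0$, the budget is spent exactly.

We show that the future budget remains sufficient for the remaining work, including future arrivals. Fix $S\subseteq\{t+1,\dots,T\}$ and put $n=T-t-|S|$. Let $G$ be the energy that jobs arriving after $t$ force into $S$. Sufficiency before slot $t$, applied to $S$ and to $S\cup\{t\}$, gives

$$\sum_ku_k(\tau_k-n-1)^++G\le c[S],\qquad \sum_ku_k(\tau_k-n)^++G\le c[S]+c_t .$$

We need $\sum_ku_k(\tau_k'-n)^++G\le c[S]$.

If $n\ge h$, then $(\tau'_k-n)^+=(\tau_k-n-1)^+$, and the first inequality applies. If $n<h$, every job that was charged has $\tau_k'\ge h>n$. The sum $\sum_ku_k(\tau_k-n)^+$ then falls by exactly $c_t$, and the second inequality applies.

Taking $t=T$ and $S=\emptyset$ shows that no demand remains. ■

### C. Proof of Theorem 9: Upper Bounds

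Fix a nonempty $S$, and let $\rho=\rho(J|S)$ and $W=g_J(S)$. By Lemma 6, it suffices to prove $\eta\hat\rho[S]\ge W$. We may assume $W>0$.

*Case 1.* Apply (4) with $\theta_t=1-p$, and use Lemma 8.

*Case 2.* Split every job into two parts, multiplying its demand and rate limit by $p$ and by $1-p$. This preserves types and forced energies, so by Lemma 1(c) it preserves ideal profiles.

Let $K_0$ consist of the $p$-parts of $J|S$, so that $\rho(K_0)=p\rho$. Add the $(1-p)$-parts in order of arrival. Then $K_i=J_i|S$, where $J_i$ consists of the $p$-parts of all jobs of $J$ and the $(1-p)$-parts of some jobs that arrive no later than job $i$.

If $t$ lies in the window of job $i$, then $J_i$ has no more demand of any type than $J(t)$. Within a type, $g_k$ is proportional to $w_k$. Lemma 1(c) therefore gives $\rho_t(K_i)\le\rho_t(J_i)\le\hat\rho_t$.

Apply Lemma 7 with $\psi(y)=y\ln y-y$ and $\omega=(1-p)\rho$. This gives

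$$(1-p)\Big(\sum_t\rho_t\ln\rho_t-W\Big)-pW\ln p\le(1-p)\sum_t\rho_t\ln\hat\rho_t .$$

Equivalently,

$$\sum_t\rho_t\ln\frac{\rho_t}{\hat\rho_t}\le W\Big(1+\frac{p\ln p}{1-p}\Big)=W\ln\eta .$$

Now use (4) with $\theta_t=\ln\eta$.

*Case 3.* Let $a$ equal $\hat\rho$ on $S$ and zero elsewhere. Let $a^*$ and $\rho^*$ be the nonincreasing rearrangements of $a$ and $\rho$. Fix $x$ and put $\lambda=a_x^*$. At most $x-1$ slots have $a_t>\lambda$.

Apply Lemma 7 to the jobs of $J|S$ in order of arrival, with $K_0=\emptyset$, $\omega=\rho$, $\psi(r)=(r-\lambda)^+$ and $\psi'(r)=\mathbf 1\{r>\lambda\}$. For every $y\ge x$,

$$\sum_{i=1}^y\rho_i^*-\lambda y\le\sum_t(\rho_t-\lambda)^+\le\sum_{t:\,a_t>\lambda}\rho_t\le\sum_{i=1}^{x-1}\rho_i^* .$$

Hence $a_x^*\ge\max_{y\ge x}\frac1y\sum_{i=x}^y\rho_i^*$. Summing over $x$ and using (5) gives $\gamma_T\hat\rho[S]\ge W$. ■

### D. Proof of Theorem 9: Lower Bounds

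Each input used here is both a basic input and a depot input, and so are its truncations.

*Case 1.* Summing (1) over arrival slots shows that the input of Theorem 4 and its truncations satisfy $U(S)\le(1-p)g_J(S)$. The bound of that theorem therefore applies.

*Case 2.* Let $\eta=e\,p^{p/(1-p)}$ and $\beta=p\eta$. Then $\beta<1$, because $\ln p<p-1$. Direct substitution also gives

$$-p\ln\beta+\ln\eta-1=-p. \tag{6}$$

At each position $k=1,\dots,T$, let a reserved job with demand $p/k$ and a walk-in job with demand $(1-p)/k$ arrive, both with deadline $T$. This input and its truncations are evenly $p$-reserved.

Let slot $t$ have position $n+1\ge2$. Put $r=\lceil\beta n\rceil\le n$, and let $Z$ consist of the slots at positions $1,\dots,r$. Let $V_l$ be the demand of $J(t)$ that arrives at positions $r+1,\dots,l$.

For $r<l\le n$, we have $V_l\le(l-r)p/r\le(l-r)/(\eta n)$. For $l>n$, the inequality $\ln x\le x-1$ and (6) give

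$$V_l\le p\ln\frac nr+\ln\frac ln\le-p\ln\beta+\ln\eta+\frac{l}{\eta n}-1=\frac{l-\beta n}{\eta n}\le\frac{l-r+1}{\eta n}.$$

In this range, $l-r\ge(1-\beta)n$. Since the windows are nested, the known jobs arriving outside $Z$ can be scheduled outside $Z$ with peak $\max_{l>r}V_l/(l-r)$. Lemma 1(d) yields

$$\hat\rho_t\le\frac1{\eta n}\Big(1+\frac1{(1-\beta)n}\Big).$$

The estimate at position 1 is at most 1. Hence $\sum_t\hat\rho_t\le H_T/\eta+O(1)$ for fixed $p$, while the total demand is $H_T$. Apply Lemma 3 and let $T\to\infty$.

*Case 3.* Given a vector $w$ as in (5), let demand $w_x$ arrive at position $x$ with deadline $T$. The jobs known at position $x$ have nested windows, so they can be scheduled with peak $\max_{y\ge x}\frac1y\sum_{i=x}^yw_i$. By Lemma 1(d) with $Z=\emptyset$, this bounds the estimate at that position. Lemma 3 then shows that the slot ratio is at least $\gamma_T$. ■

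## VII. CONCLUSION

Without individual rate limits, an online aggregator can stay below a constant multiple of the ideal load in every slot. With day-ahead reservations, the best horizon-independent constant is $e^{1-p}$ under the condition of [1], and it is $e\,p^{p/(1-p)}$ when every job type is represented in the reservations. Without reservations, the guarantee costs no more than controlling the peak. Two questions are not settled here: the exact slot ratio when the lead time is comparable to the length of a stay, and the slot ratio when both rate limits and deadlines are arbitrary.
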